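# The Dimension at Which Binary Hyperdimensional Encodings Preserve Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

A common encoding in hyperdimensional (HD) computing keeps only the signs of $d$ random projections of a vector in $\mathbb R^n$. We ask how large $d$ must be for the unit vectors at margin $\gamma$ from a hyperplane to remain linearly separable after encoding. We determine the answer up to constant factors, simultaneously for all $n\ge 8$ and $\gamma\le 1/2$. It is $n/\gamma^2$ when the margin is at least inverse-polynomial in $n$, and $\sqrt n\,\ln n\cdot\gamma^{-2+2/(n-1)}$ when the margin is exponentially small, with an explicit formula in between. The lower bound applies to all real weights. The upper bound retains a constant fraction of the margin, and shows that separability can survive in dimensions too small to preserve distances.

## 1. Introduction

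HD computing maps data into a high-dimensional space of low precision and then learns with very simple models, usually linear ones. For this to work, the encoding should at least do no harm: classes that a hyperplane separates before encoding should be separated by some hyperplane afterwards.

Thomas, Dasgupta, and Rosing (2021) give two guarantees of this kind. Their Theorem 22 derives linear separability from the preservation of distances. Their Theorem 23 obtains a sparse separator from a random projection that has not been quantized. Without quantization, any $n$ random projections retain every linear separator. In practice, however, each projection is usually reduced to its sign, and neither theorem determines what this step costs. We address three questions:

1. How many one-bit coordinates are needed for *some* linear separator to exist?
2. Is this smaller than the number needed to preserve distances?
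3. When a separator exists, how much of the original margin is left?

Theorem 2 answers all three. Our constants are independent of both the input dimension and the margin, and the upper and lower bounds match without any logarithmic gap.

## 2. Linear Separability under Random Projection Encoding

### 2.1 The Critical Dimension

Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^n$, and put
$$\phi(x)=(\operatorname{sign}\langle g_i,x\rangle)_{i=1}^d,\qquad \operatorname{sign}(0)=1 .$$
Rows drawn uniformly from the sphere give the same encoding. Fix a unit vector $w$ and let $\mathcal X_\pm=\{x\in S^{n-1}:\pm\langle w,x\rangle\ge\gamma\}$.

**Definition 1. Separability.** We say $\phi$ *separates at margin $\gamma$* if some affine function on $\mathbb R^d$ is positive on $\phi(\mathcal X_+)$ and negative on $\phi(\mathcal X_-)$.

This is a uniform guarantee. It covers every data set with margin $\gamma$ about $w$, including data chosen after the encoding is drawn.

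Write $H(j)=j\ln(en/j)$, which increases from $0$ to $n$ on $[0,n]$. Let $k$ be the least integer in $[1,n]$ with $H(k)\ge\ln(1/\gamma)$, and let $k=n$ if there is none. In particular, $k-1\le H(k-1)<\ln(1/\gamma)$. Define
$$d_*=n\,\frac{\ln(2k)}{\sqrt k}\;\gamma^{-2+\frac{2}{n-1}} .$$

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are constants $c_*,C_*>0$ such that the following hold for all $n\ge8$ and $0<\gamma\le1/2$.*

*(a) If $d\ge C_*d_*$, then with probability at least $1-\delta$ there is an $a\in\mathbb R^d$ with $\|a\|_2\le2\sqrt d$ and*
$$\pm\langle a,\phi(x)\rangle\ge \frac d{32}\,|\langle w,x\rangle|\qquad\text{for all }x\in\mathcal X_\pm .$$

*(b) If $d\le c_*d_*$, then with probability at least $1-\delta$, $\phi$ does not separate at margin $\gamma$.*

The formula has three regimes.

**Polynomial Margins.** If $\gamma\ge n^{-O(1)}$, then $k=O(1)$ and $d_*\asymp n/\gamma^2$. Quantization therefore multiplies the required dimension by $1/\gamma^2$, however the classifier is trained.

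**Intermediate Margins.** If $\gamma=e^{-L}$ with $L\le n$, then $k\asymp1+L/\ln(en/L)$ and $d_*\asymp n\gamma^{-2}\ln(2k)/\sqrt k$.

**Exponentially Small Margins.** If $\gamma\le e^{-n}$, then $d_*\asymp\sqrt n\,\ln n\cdot\gamma^{-2+2/(n-1)}$. For fixed $n$ this is $o(\gamma^{-2})$, whereas estimating even one right angle to accuracy $\gamma$ by Hamming distance takes $\Omega(\gamma^{-2})$ coordinates.

A constant factor in $d$ thus takes us from having no separator to having one with normalized margin $\gamma/64$. The Perceptron mistake bound and the Cauchy–Schwarz inequality give the following consequence.

**Corollary 3.** *On the event in Theorem 2(a), the Perceptron makes at most $(64/\gamma)^2$ mistakes on any sequence of encoded examples from $\mathcal X_+\cup\mathcal X_-$. The separator $a$ remains correct if an adversary flips fewer than $(\gamma/128)^2d$ coordinates of each encoding.*

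### 2.2 Conventions and Tools

The letters $c,C$ denote positive constants depending at most on $\delta$. "With high probability" means that the failure probability can be made any prescribed fraction of $\delta$ by the choice of constants. We use only a bounded number of such events.

It suffices to prove Theorem 2 for $\gamma\le\gamma_0$, where $\gamma_0$ is a small constant chosen last. Indeed, if $\gamma\ge\gamma_0$ then $d_*\asymp n$, so (a) follows from the case $\gamma_0$ after enlarging $C_*$. For (b), after reducing $c_*$ we have $d\le\delta n/2$. The projection of $w$ on the span of the $g_i$ has expected squared length $d/n$. With probability $1-\delta$, some unit $x$ orthogonal to every $g_i$ therefore has $\langle w,x\rangle\ge1/\sqrt2$, and $\phi(x)=\phi(-x)$.

Deleting coordinates cannot create a separator, so in (b) we take $d=\lfloor c_*d_*\rfloor\le n\gamma^{-2}$. In both parts we may now assume
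$$d/n\ge\gamma^{-3/2},\qquad\text{and hence}\qquad k\le1+\ln(d/n).\tag{1}$$
The definition of $d_*$ enters through the relation
$$\gamma^2d^{\,1+1/(n-2)}\asymp(d/d_*)^{1+1/(n-2)}\;n\,k^{-1/2}\ln(2k).\tag{2}$$

We use two known probabilistic facts. The first is the relative deviation bound of Vapnik and Chervonenkis (see Boucheron, Bousquet, & Lugosi, 2005, Section 5).

**Lemma 4.** *Draw $d\ge2n$ independent points from a distribution $P$, and fix a class of sets of VC dimension $O(n)$. With high probability, every set $S$ in the class contains between $\frac12dP(S)-Cn\ln(d/n)$ and $2dP(S)+Cn\ln(d/n)$ of the points.*

**Lemma 5.** *Let $\zeta$ be a standard Gaussian vector and $\mathcal K=\{a:|\langle a,y_j\rangle|\le\tau_j\|y_j\|_2\text{ for all }j\}$, with finitely many constraints and all $\tau_j\ge1$. Then $\mathbb E\operatorname{dist}^2(\zeta,\mathcal K)\le4\sum_je^{-\tau_j^2/2}$.*

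**Proof.** Šidák's (1967) inequality gives $\mathbb P(\zeta\in\mathcal K)\ge\prod_j(1-e^{-\tau_j^2/2})\ge\exp(-2\sum_je^{-\tau_j^2/2})$. Talagrand's (1996) transportation inequality gives $\mathbb E\operatorname{dist}^2(\zeta,\mathcal K)\le-2\ln\mathbb P(\zeta\in\mathcal K)$. ∎

We also need standard facts about spherical harmonics (Dai & Xu, 2013; Szegő, 1975). Let $N\ge7$, $m=N-1$ and $q=(N-2)/2$. Integrals, norms and inner products of functions on $S^{N-1}$ refer to the uniform probability measure. One coordinate of a uniform point has law $\nu_N$, with density $\kappa_N(1-t^2)^{(N-3)/2}$, where $c\sqrt N\le\kappa_N\le\sqrt{N/2\pi}$. Under this law $1-t^2$ is $\mathrm{Beta}(m/2,1/2)$, so
$$\nu_N\{t:\sqrt{1-t^2}\le x\}\le x^m.\tag{3}$$

Let $p_j$ be the orthonormal polynomials of $\nu_N$, and write $\hat f_j=\int fp_j\,d\nu_N$. With $\lambda_j=j(j+N-2)$,
$$(1-t^2)p_j''-(N-1)tp_j'+\lambda_jp_j=0,\qquad\int(1-t^2)f'^2\,d\nu_N=\sum_j\lambda_j\hat f_j^2 .$$
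The harmonics of degree $j$ form a space of dimension $D_j=p_j(1)^2\ge\binom{j+N-2}{j}$, and $P_j=p_j/p_j(1)$ satisfies $|P_j|\le1$. The Funk–Hecke formula gives
$$\int f(\langle u,z\rangle)\,g(\langle u',z\rangle)\,dz=\sum_j\hat f_j\hat g_jP_j(\langle u,u'\rangle).\tag{4}$$
We write $\Pi_K$ for orthogonal projection onto polynomials of degree less than $K$. On the sphere its rank is $Q_K\le2\binom{K-1+m}{m}$. Finally, put $\ell_K=\sqrt{N/\lambda_K}$.

**Lemma 6. Threshold Functions.**

*(i) Any $s(t)=\operatorname{sign}(t+b)$ satisfies $\sum_{\lambda_j\ge x}\hat s_j^2\le C\sqrt{N/x}$ for $x>0$. In particular, $\|s-\Pi_Ks\|_2^2\le C\ell_K$.*

*(ii) For all $j$, $|p_j(t)|\le2$ whenever $|t|\le1/(2\sqrt N)$.*

*(iii) For $j\ge1$, $|\widehat{\operatorname{sign}}_j|\le2\ell_j$.*

The proof is in the appendix.

## 3. Constructing a Separator

In this section $N=n-1$, so $m=n-2$. Write $g_i=h_iw+v_i$ with $v_i\perp w$, and put $u_i=v_i/\|v_i\|_2$. A point $z$ on the equator $S^{N-1}\subset w^\perp$ has code $\sigma(z)=(\operatorname{sign}\langle u_i,z\rangle)_i$. Let $\Sigma$ be the set of codes of equatorial points lying on none of the hyperplanes.

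Weights having the signs of the $h_i$ produce a signal of order $\gamma d$ at margin $\gamma$. The obstacle is their cross-talk $\langle a,\sigma(z)\rangle$ with the equator. We reduce the cross-talk by perturbing the weights, while keeping the perturbation too small to remove the signal anywhere.

### 3.1 Approximating the Equatorial Codes

Fix $\eta=1/1800$.

**Lemma 7.** *With high probability there is a subspace $E\subset\mathbb R^d$ of dimension at most $\eta d/(2k)$ such that $\operatorname{dist}^2(\sigma,E)\le Ck^{-1/2}d^{1-1/m}$ for all $\sigma\in\Sigma$.*

**Proof.** We take $E$ to consist of the evaluations at $u_1,\dots,u_d$ of polynomials of degree less than $K$. Apply Lemma 4 to the sets $\{u:\langle u,z\rangle\in I\}$ with $I$ an interval, and integrate over level sets. If $0\le F\le M$ and every superlevel set of $F$ is a union of at most $j$ intervals, we obtain
$$\sup_z\sum_iF(\langle u_i,z\rangle)\le2d\int F\,d\nu_N+CjMn\ln(d/n).\tag{5}$$
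Choose an absolute constant $C_0$ with $2(2e/C_0)^m\le\eta/(2n)$ for all $n\ge8$.

Suppose first that $d^{1/m}>C_0$, and let $K=\lceil md^{1/m}/C_0\rceil$. Then $Q_K\le2(2e/C_0)^md\le\eta d/(2k)$. Truncating the Fourier series of $\operatorname{sign}(\sin\theta)$ gives a polynomial $p$ of degree less than $K$ in $t=\sin\theta$, with the usual error bound $|p(t)-\operatorname{sign}t|\le C/(1+K|t|)$. Apply (5) to $F=(1+K|t|)^{-2}$. The squared distance is at most $Cd\sqrt N/K+Cn\ln(d/n)$, which has the required size by (1).

Now suppose $d^{1/m}\le C_0$, so that a bound of $Cd/\sqrt k$ suffices. Let $K=\lfloor(k-1)/100\rfloor$. If $K=0$, take $E=\{0\}$. Otherwise $H(K)\le H(k-1)/4$, and
$$Q_K\le\binom{n+K}{K}\le e^{2H(K)}\le\gamma^{-1/2}\le(d/n)^{1/3}\le\eta d/(2k).$$
The polynomial $p=\Pi_K\operatorname{sign}$ has $|p|\le\sqrt{Q_K}$ by Cauchy–Schwarz. Apply (5) to $F=(\operatorname{sign}-p)^2$, with $j=O(K)$ and $M\le4Q_K$. Lemma 6(i), the bound $\ell_K^2\le2/K$, and (1) give $Cd/\sqrt k$. ∎

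### 3.2 Cancelling Cross-Talk

For $I\subset[d]$ with $|I|\le M$, let $\Sigma_I$ be the restriction of $\Sigma$ to $I$. Splitting according to the sign of one coordinate of $z$ writes $\Sigma_I$ as a union of two classes of VC dimension at most $m$. Haussler (1995) shows that such a class has at most $e(m+1)(2e/\epsilon)^m$ points that are $\epsilon$-separated in normalized Hamming distance. Hence, for an absolute constant $C_H$ and all $\alpha\in(0,1]$,
$$\Sigma_I\text{ contains a Euclidean }\sqrt{\alpha M}\text{-net of size at most }(C_H/\alpha)^m.\tag{6}$$

The next lemma combines chaining, as used for halfspace discrepancy by Matoušek (1995), with the Gaussian methods of Giannopoulos (1997) and Rothvoss (2017).

**Lemma 8.** *Let $t>0$ and $\alpha\in(0,1]$. Suppose every point of $\Sigma_I$ is within $\sqrt{\alpha M}$ of a subspace $E\subset\mathbb R^I$ of dimension at most $t$. Then there is a closed convex set $\mathcal K\subset\mathbb R^I$ containing $0$ such that a standard Gaussian $\zeta\in\mathbb R^I$ has $\mathbb E\operatorname{dist}^2(\zeta,\mathcal K)\le9t$, and*
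$$\langle a,\sigma\rangle^2\le C\alpha Mm\ln\Big(2+\frac1{\alpha t^{1/m}}\Big)\qquad\text{for all }a\in\mathcal K,\ \sigma\in\Sigma_I .$$

**Proof.** Use (6) to choose nets $T_j$ of radius $2^{-j}\sqrt{\alpha M}$ for $j\ge0$, stopping when the net is all of $\Sigma_I$. The links of level $0$ are the components orthogonal to $E$ of points of $T_0$. The links of level $j\ge1$ join each point of $T_j$ to a nearest point of $T_{j-1}$. Links of level $j$ have length at most $2^{1-j}\sqrt{\alpha M}$. Every $\sigma\in\Sigma_I$ is a vector in $E$ plus one link from each level.

Put $\tau_j^2=2\ln(2+2^j|T_j|/t)$. Let $\mathcal K$ consist of those $a\in E^\perp$ with $|\langle a,y\rangle|\le\tau_j\|y\|_2$ for every $j$ and every link $y$ of level $j$. Lemma 5, applied within $E^\perp$, bounds the expected squared distance by $t+4\sum_j2^{-j}t\le9t$. For $a\in\mathcal K$ we have $|\langle a,\sigma\rangle|\le\sum_j2^{1-j}\tau_j\sqrt{\alpha M}$, and $\tau_j^2\le Cm\big(j+\ln(2+1/(\alpha t^{1/m}))\big)$. ∎

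A small total perturbation is not enough here. The signal at a given input comes from only about $\gamma d$ coordinates, and the perturbation might concentrate on them. We therefore spread it evenly. Put
$$\Gamma^2=n\,d^{1-1/m}\,k^{-1/2}\ln(2k).$$

**Lemma 9.** *On the event of Lemma 7 there is a map $F:\mathbb R^d\to\mathbb R^d$, depending only on the $u_i$, with the following properties.*

*(i) For all $\zeta\in\mathbb R^d$ and $\sigma\in\Sigma$, $|\langle F(\zeta),\sigma\rangle|\le C\Gamma$ and $\|F(\zeta)\|_2\le\|\zeta\|_2$.*

*(ii) The map $\zeta\mapsto\zeta-F(\zeta)$ is $1$-Lipschitz.*

*(iii) For standard Gaussian $\zeta$, $\mathbb E(\zeta_i-F_i(\zeta))^2\le1/100$ for every $i$.*

**Proof.** Choose $J$ with $d/(2k)<2^J\le d/k$. Given an ordering of the coordinates, let $I_j$ contain the positions in $[2^j,2^{j+1})$ for $0\le j<J$, and let $I_J$ contain the remaining positions. We apply Lemma 8 to each $I_j$ with $t=\eta2^j$.

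For $j<J$, take $M=2^j$ and $\alpha=\min(1,C_Ht^{-1/m})$. The subspace is the span of the net in (6) if $\alpha<1$, and $\{0\}$ otherwise. The resulting bound on $|\langle a,\sigma\rangle|$ is $C\sqrt{n2^{j(1-1/m)}}$. These bounds sum to at most $C\sqrt{n(d/k)^{1-1/m}}\le C\Gamma$.

For $I_J$, restrict the subspace of Lemma 7 and take $M=d$ and $\alpha=\min(1,Ck^{-1/2}d^{-1/m})$. Since $1/(\alpha t^{1/m})\le C\sqrt k$, the bound is again $C\Gamma$.

Euclidean projection $F$ onto the product of these convex sets satisfies (i) and (ii). Given a probability vector $\pi$ on $[d]$, order the coordinates so that $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. The corresponding projection satisfies
$$\sum_i\pi_i\,\mathbb E(\zeta_i-F_i(\zeta))^2\le9\eta\sum_{j\le J}2^j\pi_{(2^j)}\le18\eta=\frac1{100}.$$
By the minimax theorem, some distribution over the finitely many orderings makes the average error at most $1/100$ in every coordinate. Average the projections under this distribution. Convexity preserves (i) and (ii) and gives (iii). ∎

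### 3.3 Retaining the Signal

**Proof of Theorem 2(a).** Write $x=w\sin\theta+z\cos\theta$, with $z$ on the equator and $\gamma/2\le\theta<\pi/2$. Assume for now that $x$ is generic, meaning that it avoids the finitely many ties below. Put $\sigma=\sigma(z)$, $\epsilon_i=\operatorname{sign}h_i$, and
$$S=\{i:|\langle v_i,z\rangle|\cos\theta<|h_i|\sin\theta\}.$$
Then $\phi(x)_i=\epsilon_i$ for $i\in S$, and $\phi(x)_i=\sigma_i$ otherwise. Each index belongs to $S$ with probability $2\theta/\pi$. By Lemma 4 and (1), with high probability $|S|\ge d\theta/4$ for all such $x$.

Condition on all the $v_i$ and $|h_i|$. The signs $\epsilon_i$ remain independent and uniform. Multiplying them by fresh half-normal magnitudes gives a standard Gaussian vector $\zeta$. Set $a=F(\zeta)$, so that $\|a\|_2\le2\sqrt d$ with high probability. Then
$$\langle a,\phi(x)\rangle=\langle a,\sigma\rangle+\sum_{i\in S}a_i(\epsilon_i-\sigma_i)\ge-C\Gamma+\Psi,$$
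where
$$\Psi=\sum_{i\in S}\big(|\zeta_i|-\sigma_i\zeta_i-2|\zeta_i-F_i(\zeta)|\big).$$
By Lemma 9, $\Psi$ is $4\sqrt{|S|}$-Lipschitz in $\zeta$ and has mean at least $(\sqrt{2/\pi}-1/5)|S|\ge|S|/2$. Gaussian concentration gives $\mathbb P(\Psi<|S|/4)\le e^{-|S|/512}$.

The pair $(S,\sigma)$ is determined by the signs of $3d$ linear forms in $x$, so it takes at most $(Cd/n)^n$ values. By (1), $\gamma d/(n\ln(d/n))$ is as large as we wish. A union bound therefore gives, with high probability,
$$\langle a,\phi(x)\rangle\ge d\theta/16-C\Gamma\qquad\text{for all these }x.$$
By (2), $C\Gamma\le d\gamma/64$ when $C_*$ is large, so the right side is at least $d\theta/32$.

The encoding is odd at generic points, which handles the negative class. Finally, the rows are almost surely in general position, so every point of the sphere is a limit of generic points having the same code. The bound extends to all of $\mathcal X_\pm$. ∎

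## 4. Ruling Out Every Separator

Since $\phi$ is odd away from the hyperplanes, the linear part $a$ of any affine separator has $\langle a,\phi(x)\rangle>0$ at all points of $\mathcal X_+$ off the hyperplanes. We will restrict $x$ to a lower-dimensional sphere inside $\mathcal X_+$. On that sphere the coordinates of $\phi$ take the form
$$s_i(z)=\operatorname{sign}\big(\sqrt N\langle u_i,z\rangle+b_i\big),\qquad z\in S^{N-1},$$
where the $u_i$ are independent and uniform, and the offsets $b_i$ are independent of them. We condition on $b$. Call $f=\sum_ia_is_i$ *positive* if $f>0$ almost everywhere. Our task is to show that no positive $f$ exists.

### 4.1 Reweighting the Inputs

We construct a nonnegative weight on the sphere under which the mean of every $s_i$ approximately changes sign. The weight is a Riesz product, a device brought to discrepancy theory by Halász (1981). Its factors use only high frequencies, so that they interfere very little with each other. Proofs of the next two lemmas are in the appendix.

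**Lemma 10. A High-Frequency Test Function.** *For $K\ge1$ and $\ell=\ell_K$, there is a function $\psi$ on $[-1,1]$ with $\hat\psi_j=0$ for $j<K$ and*
$$\|\psi\|_2\le1,\qquad\int\psi\operatorname{sign}\,d\nu_N\ge c\sqrt\ell,\qquad\|\psi\|_\infty\le C/\ell,\qquad\sup_j\hat\psi_j^2\le CN\ell .$$

Put $\psi_i(z)=\psi(\langle u_i,z\rangle)$, $\mu_i=\int s_i$ and $\rho_i=\langle\psi_i,s_i\rangle$. The numbers $\mu_i,\rho_i$ do not depend on $u_i$, and they satisfy $|\mu_i|\le C|b_i|$ and $\rho_i\ge c\sqrt\ell-C|b_i|/\ell$. Suppose that
$$\|b\|_\infty\le c_1\ell^{3/2}\tag{7}$$
for a sufficiently small constant $c_1$. Then $\rho_i\ge c\sqrt\ell$, and we define
$$\beta_i=2\mu_i/\rho_i,\qquad\omega_i=1-\beta_i\psi_i,\qquad W_J=\prod_{i\in J}\omega_i,\qquad A=\sum_i\beta_i^2 .$$
These satisfy
$$0\le\omega_i\le2,\qquad\langle\omega_i,s_i\rangle=-\mu_i,\qquad A\le C\|b\|_2^2/\ell.\tag{8}$$
We write $W$ for the full product, and $W_{-i}$, $W_{-ij}$ for the products omitting the indicated factors.

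**Lemma 11. Interference.** *For every $J\subset[d]$ and every fixed $g\in L^2(S^{N-1})$,*
$$\mathbb E\langle W_J-1,g\rangle^2\le\Delta\|g\|_2^2,$$
*where we may take*

*(i) $\Delta=2A\binom{K+q}{K}^{-1/2}$, if $K\ge4$ and $A\le\frac q4\ln(K/2)$;*

*(ii) $\Delta=(Cm/K)^m$, if $A\le\frac m4\ln m$.*

### 4.2 Margins at Least $e^{-n}$

**Proof of Theorem 2(b) for $\gamma\ge e^{-n}$.** Here $n\ge\ln(1/\gamma_0)$ is large. Take $N=2\lfloor n/4\rfloor$, so that $q$ is an integer with $q\ge n/5$. Split $\mathbb R^n=\mathbb R^{n-N}\oplus\mathbb R^N$ and write $g_i=(g_i',v_i)$. By rotational invariance we may take $w=\zeta/\|\zeta\|_2$, where $\zeta$ is an independent standard Gaussian in the first summand.

We first choose a sphere on which all offsets are small. Since $n\le d\le ne^{2n}$, standard Gaussian estimates show that, with high probability, $\|g_i'\|_2\le C\sqrt n$ and $\|v_i\|_2\ge c\sqrt n$ for all $i$, and the matrix with rows $g_i'$ has operator norm at most $C\sqrt d$.

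Apply Lemma 5 to the $g_i'$, with $\tau_i^2=6\ln(1/\gamma)$. The expected squared distance is at most $4d\gamma^3\le4\gamma n$. Project $\zeta$ onto this convex set and divide by $\|\zeta\|_2$. With high probability the resulting $x_0$ satisfies
$$\|x_0\|_2\le1,\qquad\langle x_0,w\rangle\ge\tfrac12,\qquad\max_i|\langle g_i',x_0\rangle|\le C\sqrt{\ln(1/\gamma)} .$$
For every $z\in S^{N-1}$, the normalization of $(4\gamma x_0,z)$ lies in $\mathcal X_+$. On this sphere $u_i=v_i/\|v_i\|_2$ and $b_i=4\gamma\sqrt N\langle g_i',x_0\rangle/\|v_i\|_2$. Thus $b$ is independent of the $u_i$, and
$$\|b\|_\infty\le C\gamma\sqrt{\ln(1/\gamma)},\qquad\|b\|_2^2\le C\gamma^2d\le Cc_*nk^{-1/2}\ln(2k).$$

Next take $K=Bk$, where $B\ge100$ is an absolute integer constant for which
$$\binom{K+q}{K}\ge e^{40H(k)}\ge(n/\gamma)^{20}.\tag{9}$$
Such a $B$ exists. If $n/k$ exceeds a large absolute constant $x_1$, the binomial coefficient is at least $(n/(500k))^{100k}\ge(en/k)^{40k}$. Otherwise it is at least $(K/q)^q\ge(B/x_1)^{n/5}\ge e^{40n}$ for large $B$. The second inequality in (9) holds because $H(k)\ge\max(\ln n,\ln(1/\gamma))$.

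Now $\ell\ge c/\sqrt k$, so (7) holds for small $\gamma_0$. Also $A\le Cc_*n\ln(2k)$, so Lemma 11(i) applies for small $c_*$. It gives $\Delta\le2(n/\gamma)^{-8}$.

Put $e_i=\langle W_{-i}-1,\omega_is_i\rangle$. Conditioning on $u_i$ shows that $\mathbb Ee_i^2\le4\Delta$. If $f$ is positive, then $\sum_ia_i\mu_i=\|f\|_1$, and (8) gives
$$0\le\langle W,f\rangle=-\|f\|_1+\sum_ia_ie_i .$$
Hence $\|f\|_1\le\|a\|_\infty\sum_i|e_i|$. On the other hand, testing $f$ against the $\psi_i$ for which $|a_i|$ is largest gives
$$\frac C\ell\|f\|_1\ge\|a\|_\infty\Big(c\sqrt\ell-\sum_{i\ne j}|\langle\psi_i,s_j\rangle|\Big).$$
The existence of a positive $f$ therefore implies
$$c\sqrt\ell\le\sum_{i\ne j}|\langle\psi_i,s_j\rangle|+\frac C\ell\sum_i|e_i|.\tag{10}$$

By (4) and (9), $\mathbb E\langle\psi_i,s_j\rangle^2\le\sup_{l\ge K}D_l^{-1}\le(n/\gamma)^{-20}$ for $i\ne j$. Since $d\le(n/\gamma)^2$, the right side of (10) has expectation at most $C\sqrt n\,(n/\gamma)^{-2}$. The left side is at least $cn^{-1/4}$. By Markov's inequality, (10) fails with high probability. ∎

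### 4.3 Margins below $e^{-n}$

The previous argument could afford to lose powers of $d$. For smaller margins this would change the exponent in the theorem, but we can still afford factors of the form $C^n$. We must also allow for nearly parallel rows, whose weights may be large and nearly cancel. Define
$$r=d^{-1/m},\qquad r_{ij}=\sqrt{1-\langle u_i,u_j\rangle^2},\qquad r_i=\min_{j\ne i}r_{ij}.$$
For $0<x\le1$ and $1\le p\le4$, we have
$$r_i^{-p}\le x^{-p}+\sum_{j\ne i}r_{ij}^{-p}\mathbf 1(r_{ij}<x),\qquad\mathbb E\big[r_{ij}^{-p}\mathbf 1(r_{ij}<x)\big]\le3x^{m-p}.\tag{11}$$
The second inequality follows from (3), since $m\ge6$.

**Lemma 12. Positive Combinations.** *There is a constant $c_2>0$ with the following property. If $d\ge N^5$, $\|b\|_\infty\le c_2r^2/N$ and $\|b\|_2^2\le c_2Nr$, then with high probability every positive $f=\sum_ia_is_i$ satisfies*
$$\|f\|_2^2+\sum_ia_i^2r_i\le CN^3\|f\|_1^2 .$$

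The proof is in the appendix.

**Proof of Theorem 2(b) for $\gamma<e^{-n}$.** Now $k=n$. Take $N=n-1$ and decompose the rows as in Section 3. On the boundary of $\mathcal X_+$ the offsets are
$$b_i=\frac{\gamma\sqrt N}{\sqrt{1-\gamma^2}}\cdot\frac{h_i}{\|v_i\|_2}.$$
We have $\mathbb E(h_i^2/\|v_i\|_2^2)=1/(N-2)$, and (3) in dimension $N+1$ gives $\mathbb P(|h_i|>x\|v_i\|_2)\le x^{-N}$. Using (2), with high probability
$$\|b\|_2^2\le C\gamma^2d\le Cc_*r\sqrt N\ln N,\qquad\|b\|_\infty\le C\gamma\sqrt N/r .$$
Since $n\ge8$, we have $1/r\le C\gamma^{-2/7}$, and also $N\le\ln(1/\gamma)$. For small $\gamma_0$ it follows that $\|b\|_\infty\le c_*r^2/N$ and $d\ge N^5$. Thus Lemma 12 applies when $c_*$ is small.

Let $K=\lceil C_1m/r\rceil$, with $C_1\ge1$ to be chosen. Then $\ell\ge cr/(C_1\sqrt N)$ and $A\le CC_1c_*N\ln N$. If $c_*$ is small in terms of $C_1$, both (7) and the hypothesis of Lemma 11(ii) hold. Consequently
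$$d\Delta\le(C/C_1)^m,\qquad A\le N^2,$$
where $C$ does not depend on $C_1$.

Let $\Pi=\Pi_{\lceil m/r\rceil}$, which has rank at most $C^md$. Put $s_i^\perp=s_i-\Pi s_i$, so that $\|s_i^\perp\|_2^2\le Cr$ by Lemma 6(i). Since $\Pi\psi_i=0$, we have $\langle\omega_i,s_i^\perp\rangle=-2\mu_i$. This time define
$$e_i=\langle W_{-i}-1,\omega_is_i^\perp\rangle,\qquad\mathcal R=\|\Pi(W-1)\|_2^2+\sum_ie_i^2/r_i .$$
For positive $f$, the decomposition $f=\Pi f+\sum_ia_is_i^\perp$ gives
$$0\le\langle W,f\rangle=-\|f\|_1+\langle\Pi(W-1),f\rangle+\sum_ia_ie_i .$$
By Cauchy–Schwarz and Lemma 12, this forces $\mathcal R\ge cN^{-3}$.

It remains to bound $\mathbb E\mathcal R$. Applying Lemma 11 to an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\Pi(W-1)\|_2^2\le C^md\Delta$. It also gives $\mathbb Ee_i^2\le Cr\Delta$. For $j\ne i$, the identity $W_{-i}-1=(W_{-ij}-1)\omega_j-\beta_j\psi_j$ yields
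$$\mathbb E[e_i^2\mid u_i,u_j]\le Cr(\Delta+\beta_j^2).$$
Use (11) with $p=1$ and $x=\epsilon r$, where $0<\epsilon<1$. Recalling that $dr^m=1$, we obtain
$$\mathbb E\mathcal R\le C^md\Delta+Cd\Delta/\epsilon+CA\epsilon^{m-1}.$$
Choose $\epsilon$ small and then $C_1$ large. This makes $N^3\mathbb E\mathcal R$ as small as we wish, uniformly over $m\ge6$. We then fix $c_*$, and finally $\gamma_0$. By Markov's inequality, with high probability no positive $f$ exists. ∎

### 4.4 Discussion and Comparison with Prior Work

The best earlier upper bound we know for our problem is $O(n/\gamma^2)$. It comes from uniform preservation of angles, studied by Plan and Vershynin (2014) and obtained at the optimal rate for the sphere by Oymak and Recht (2015). At that dimension, $\phi(w)$ is itself a separator. Theorem 2 improves this bound by an unbounded factor whenever $\ln(1/\gamma)/\ln n\to\infty$, and shows that no choice of weights improves its order for polynomial margins.

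A weaker requirement is that the two classes share no code. This is the rare eclipse problem of Bandeira, Mixon, and Recht (2014), which Cambareri, Xu, and Jacques (2017) studied for dithered quantizers. For signs, roughly $n/\gamma$ coordinates suffice, up to logarithms (Jacques, Laska, Boufounos, & Baraniuk, 2013). Our lower bound thus exhibits a wide range of dimensions in which the code determines the label but no linear rule recovers it. We know of no earlier lower bound establishing this gap. Dirksen, Genzel, Jacques, and Stollenwerk (2022) give sufficient widths for random ReLU networks to separate much more general pairs of sets.

Exponents depending on the dimension are familiar in discrepancy theory (Alexander, 1990; Matoušek, 1995), and Alon, Gonen, Hazan, and Moran (2021) connect them with weighted majorities of halfspaces. The closest result for binary encodings is due to Bilyk and Lacey (2015). They show that *designed* hyperplanes preserve angles to accuracy $\gamma$ with $\gamma^{-2+2/n}$ coordinates, which is optimal up to a logarithm and factors depending on $n$. Our hyperplanes are independent, and the saving comes entirely from the weights. The correspondence between the number of random features and a polynomial degree, which explains our parameter $k$, also appears in the mean-square analysis of Ghorbani, Mei, Misiakiewicz, and Montanari (2021).

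## 5. Conclusion

We have found the dimension at which the binary random projection encoding begins to preserve linear separability, and shown that a constant factor more preserves the order of the margin. Several questions remain. We have not treated $n<8$, where nearly parallel rows and unusually large offsets need more care. We also do not know whether the transition has a sharp constant.

It would be interesting to combine our question with the sparse classifiers of Thomas et al. (2021). When $d$ is much larger than $d_*$, a learner can select favorable coordinates, and the selected rows are no longer independent and uniform. How few binary coordinates suffice then?

## Appendix A. Proofs of Selected Lemmas

### A.1 Proof of Lemma 6

For (i), replace the jump of $s$ by a linear ramp of width $\epsilon$, and call the result $g$. Then $\|s-g\|_2^2\le C\epsilon\sqrt N$ and $\sum_j\lambda_j\hat g_j^2\le C\sqrt N/\epsilon$. The tail in question is at most $C\sqrt N(\epsilon+1/(\epsilon x))$. Take $\epsilon=x^{-1/2}$.

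For $j\ge1$, consider Sonin's function $V=p_j^2+(1-t^2)p_j'^2/\lambda_j$. It is even, and the differential equation gives $V'=2(N-2)tp_j'^2/\lambda_j$. Thus $V$ is nondecreasing in $|t|$. Since $\int V\,d\nu_N=2$ and $\nu_N\{|t|\ge1/(2\sqrt N)\}\ge1/2$, we have $V\le4$ for $|t|\le1/(2\sqrt N)$. This proves (ii), and also gives $|p_j'(0)|\le2\sqrt{\lambda_j}$.

Integrating the differential equation gives $\int_0^1p_j\,d\nu_N=\kappa_Np_j'(0)/\lambda_j$, which proves (iii). ∎

### A.2 Proof of Lemma 10

Let $p$ be the best approximation to $\operatorname{sign}$ of degree less than $K$ in $L^2(\nu_{3N})$. It is odd. Define
$$\psi_0=(\operatorname{sign}-p)\frac{d\nu_{3N}}{d\nu_N}=\frac{\kappa_{3N}}{\kappa_N}(1-t^2)^N(\operatorname{sign}-p).$$
Under $\nu_N$, this function is orthogonal to all polynomials of degree less than $K$. Replacing $N$ by $3N$ changes $\ell_K$ by at most a constant factor. Hence, with $\mathcal E=\int(\operatorname{sign}-p)^2d\nu_{3N}$,
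$$\int\psi_0\operatorname{sign}\,d\nu_N=\mathcal E,\qquad\|\psi_0\|_2^2\le C\mathcal E\le C\ell .$$

Integrating Lemma 6(i), in dimension $3N$, over $x$ up to the $K$th eigenvalue gives $\int(1-t^2)p'^2\,d\nu_{3N}\le CN/\ell$. Since $p(0)=0$, Cauchy–Schwarz yields
$$
\begin{aligned}
(1-t^2)^N|p(t)|&\le\int_0^{|t|}(1-x^2)^N|p'(x)|\,dx\\
&\le\Big(\int_0^{|t|}(1-x^2)^{(N+1)/2}dx\Big)^{1/2}\Big(\frac{CN}{\kappa_{3N}\ell}\Big)^{1/2}
\le C\sqrt{\frac{\min(1,\sqrt N|t|)}{\ell}} .
\end{aligned}
$$
It follows that $\|\psi_0\|_\infty\le C/\sqrt\ell$. It also follows that $|p|\le1/2$ for $|t|\le c\ell/\sqrt N$, so $\mathcal E\ge c\ell$.

The $j$th coefficient of $\psi_0$ is $\int(\operatorname{sign}-p)p_j\,d\nu_{3N}$. The density ratio is a bounded polynomial of degree $2N$. Under $\nu_{3N}$, therefore, $p_j$ has norm at most $C$ and is orthogonal to every polynomial of degree less than $j-2N$. Its orthonormal expansion for that measure has at most $2N+1$ terms. By Lemma 6(iii), each coefficient of $\operatorname{sign}-p$ in the same basis is at most $C\ell$ in magnitude. So the $j$th coefficient of $\psi_0$ is at most $C\sqrt N\ell$ in magnitude.

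Take $\psi=\psi_0/\sqrt{C\ell}$. ∎

### A.3 Proof of Lemma 11

Put $\xi=\sum_{j\ge K}\hat\psi_j^2P_j$, so that $|\xi|\le1$. By independence and (4), the covariance kernel of $W_J$ is
$$\prod_{i\in J}\big(1+\beta_i^2\xi(\langle z,z'\rangle)\big)-1 .$$
We must bound its operator norm. By Schur's test, a kernel $F(\langle z,z'\rangle)$ has operator norm at most $\int|F|\,d\nu_N$.

**Part (i).** Let $R\sim\nu_N$ and $T\sim\nu_{N-1}$ be independent. Laplace's formula states that $P_j(R)=\mathbb E_T(R+\mathrm i\sqrt{1-R^2}\,T)^j$. Therefore $|\xi(R)|\le\mathbb E_TX$, where
$$X=(1-U)^{K/2},\qquad U=(1-R^2)(1-T^2)\sim\mathrm{Beta}(q,1).$$
A beta integral gives $\mathbb EX^2=\binom{K+q}{K}^{-1}$. For $0\le x<1$,
$$\mathbb P(X\ge x)=(1-x^{2/K})^q\le\exp\Big(-q\sum_{1\le l\le K/2}\frac{x^{2l/K}}l\Big)\le e^{-qx\ln(K/2)} .$$
The assumption on $A$ now gives $\mathbb Ee^{2AX}\le2$. By Jensen's inequality and Cauchy–Schwarz, the operator norm is at most
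$$\mathbb E\big(e^{A|\xi(R)|}-1\big)\le A\,\mathbb E\big(Xe^{AX}\big)\le2A\binom{K+q}{K}^{-1/2}.$$

**Part (ii).** The generating function for Gegenbauer polynomials gives
$$P_j(\cos\theta)=\sum_{l=0}^j\pi_le^{\mathrm i(j-2l)\theta},\qquad\pi_l=\binom jl\frac{(q)_l(q)_{j-l}}{(2q)_j},$$
where $(q)_l$ is the rising factorial. The $\pi_l$ form a binomial distribution mixed over a $\mathrm{Beta}(q,q)$ success probability. They are log-concave because $q\ge1$. The beta density is at most $C\sqrt q$, so $\max_l\pi_l\le C\sqrt q/(j+1)$. Summation by parts bounds $|P_j(\cos\theta)|$ by $\max_l\pi_l/\sin\theta$. Hence
$$|\xi(t)|\le\frac{C\sqrt m}{K\sqrt{1-t^2}},\qquad\text{and by (3),}\qquad\nu_N\{|\xi|>m^{-1/4}\}\le(Cm^{3/4}/K)^m .$$

The kernel $\xi$ has operator norm $\Lambda=\sup_j\hat\psi_j^2/D_j$, and $\int\xi^2d\nu_N\le\Lambda$. For $j\ge K$ we have $D_j\ge(K/m)^{m-1}$, and $\ell\le\sqrt N/K$. Lemma 10 thus gives $\Lambda\le C\sqrt N(m/K)^m$.

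Treat the term of the covariance kernel that is linear in $\xi$ separately. The remainder is at most $e^{A|\xi|}-1-A|\xi|$ in absolute value. Splitting its integral at $|\xi|=m^{-1/4}$ bounds the full operator norm by
$$A\Lambda+A^2e^{Am^{-1/4}}\Lambda+e^A(Cm^{3/4}/K)^m .$$
As $e^A\le m^{m/4}$ and $Am^{-1/4}\le Cm$, this is at most $(Cm/K)^m$. ∎

### A.4 Proof of Lemma 12

Put $f_0(z)=\sum_ia_i\operatorname{sign}\langle u_i,z\rangle$ and $Z=f-f_0$.

**Energy of the weights.** We first prove a weighted inequality in the spirit of Alexander (1990):
$$\sum_ia_i^2r_i\le C\sqrt N\,\|f_0\|_2^2.\tag{12}$$
Let $\mu=\sum_ia_i(\delta_{u_i}-\delta_{-u_i})$ and $\mathcal I=-\iint\|x-y\|_2\,d\mu(x)\,d\mu(y)$. With $t_{ij}=\langle u_i,u_j\rangle$,
$$\|f_0\|_2^2=\frac2\pi\sum_{i,j}a_ia_j\arcsin t_{ij},\qquad\mathcal I=2\sum_{i,j}a_ia_j\big(\sqrt{2+2t_{ij}}-\sqrt{2-2t_{ij}}\big).$$
Both kernels have odd power series whose coefficient of $t^l$, for odd $l$, is positive and of order $l^{-3/2}$. Each matrix $(t_{ij}^l)$ is positive semidefinite. Thus $\mathcal I\le C\|f_0\|_2^2$.

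Let $\chi$ be $(1-\|x\|_2)_+$, normalized in $L^2(\mathbb R^N)$, and put $\chi_\tau(x)=\tau^{-N/2}\chi(x/\tau)$. Radial integration gives $\|\nabla\chi\|_2^2=(N+1)(N+2)/2$, so each directional derivative has squared norm at most $CN$. Therefore
$$0\le1-(\chi*\chi)(y)\le\min(1,CN\|y\|_2^2).$$
By scaling, $\int_0^\infty(1-(\chi*\chi)(y/\tau))\,d\tau=L_N\|y\|_2$ for some $0<L_N\le C\sqrt N$. Since $\mu$ has total mass zero,
$$L_N\mathcal I=\int_0^\infty\|\mu*\chi_\tau\|_{L^2(\mathbb R^N)}^2\,d\tau .$$
When $\tau<r_i/2$, the bump centered at $u_i$ overlaps no other bump and contributes $a_i^2$ to the integrand. This proves (12).

**Effect of the offsets.** Write $Z=\sum_ia_iy_i$, where $y_i=s_i-\operatorname{sign}\langle u_i,\cdot\rangle$. The function $y_i$ has magnitude $2$ on a slab of width $|b_i|/\sqrt N$ adjoining $u_i^\perp$, and vanishes elsewhere. Hence $\|y_i\|_2^2\le C|b_i|$. By Lemma 6(ii), every coefficient of its profile is at most $C|b_i|$ in magnitude. Since $p_1(t)=\sqrt Nt$, its coefficient of degree one is at most $Cb_i^2$.

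Let $\Pi^\circ$ project onto harmonics of degrees $0$ and $2$, and set $G_{ij}=\langle y_i-\Pi^\circ y_i,\,y_j-\Pi^\circ y_j\rangle$. A telescoping sum gives
$$\sum_{l\ge3}D_l^{-1}\le\sum_{l\ge3}\binom{l+N-2}{l}^{-1}=\frac{N-2}{N-3}\binom N3^{-1}.$$
For $i\ne j$, formula (4) and $\|b\|_\infty\le1/N$ therefore imply
$$\mathbb EG_{ij}^2\le Cb_i^2b_j^2\big(b_i^2b_j^2/N+N^{-3}\big)\le Cb_i^2b_j^2N^{-3}.$$

We also have the pointwise bound $|G_{ij}|\le C|b_ib_j|/r_{ij}$. To see this, project onto the span of $u_i,u_j$. The two slabs meet in a parallelogram of area $|b_ib_j|/(Nr_{ij})$, and the projected uniform measure has density at most $N/(2\pi)$. Removing degrees $0$ and $2$ changes the inner product by at most $C|b_ib_j|$.

Apply (11) to $r_i^{-2}$ with $x=r$. For $l\notin\{i,j\}$, the variable $r_{il}$ is independent of $(u_i,u_j)$. For the term $l=j$, use the pointwise bound and the case $p=4$ of (11). This gives
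$$\mathbb E\big[G_{ij}^2/r_i^2\big]\le Cb_i^2b_j^2\big(N^{-3}r^{-2}+r^{m-4}\big)\le Cb_i^2b_j^2N^{-3}r^{-2},$$
since $r^{m-2}\le d^{-2/3}\le N^{-3}$. Using $2/(r_ir_j)\le r_i^{-2}+r_j^{-2}$ and Markov's inequality, with high probability
$$\sum_{i\ne j}\frac{G_{ij}^2}{r_ir_j}\le\frac{Cc_2^2}{N}.$$
By (3) and a union bound, $\min_ir_i\ge cr^2$ with high probability, so $G_{ii}/r_i\le Cc_2/N$. The matrix $(G_{ij}/\sqrt{r_ir_j})$ thus has operator norm at most $Cc_2/\sqrt N$. Together with (12), this gives, simultaneously for all $a$,
$$\|Z-\Pi^\circ Z\|_2^2\le Cc_2N^{-1/2}\sum_ia_i^2r_i\le Cc_2\|f_0\|_2^2.\tag{13}$$

**Using positivity.** If $f$ is positive then $f_0\ge-Z$ almost everywhere. As $f_0$ is odd, it follows that $\|f_0\|_2^2\le2\|Z\|_2^2$. Oddness also gives $\Pi^\circ Z=\Pi^\circ f$. The reproducing kernel of $\Pi^\circ$ has constant diagonal $1+D_2\le N^2$, so $\|\Pi^\circ f\|_2\le N\|f\|_1$. For small $c_2$, (13) now yields
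$$\|Z\|_2\le N\|f\|_1+\tfrac12\|Z\|_2 .$$
Hence $\|Z\|_2$, $\|f_0\|_2$ and $\|f\|_2$ are all at most $CN\|f\|_1$. A final application of (12) proves the lemma. ∎
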